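# A Bloom Filter Replacement That Never Rebuilds

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic filter holds a multiset of at most $n$ keys under insertions and deletions. It accepts every stored key, and accepts any other key with probability at most $\varepsilon$. Pagh, Pagh and Rao gave a succinct filter with amortized expected constant update time, and later work reached constant time with high probability. We remove probability from the time bound. For $n^{-c}\le\varepsilon\le 1/2$, where $c$ is any constant, we give a filter for $w$-bit keys that uses explicit hash functions and has the following properties:

- Every operation takes $O(1)$ time, in fixed memory, for **every** outcome of the random choices.
- False negatives never occur. The false positive probability is at most $\varepsilon$ after any valid update sequence fixed in advance, however long.
- For any constant $k$ and arbitrary multiplicities, the space is $n\log(e/\varepsilon)+O(n\log^{(k)}n+w)$ bits.
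- If $\log(1/\varepsilon)=O(\log n/\log^{(k)}n)$, the space is $n\log(e/\varepsilon)+o(n)+O(w)$ bits. Apart from the $O(w)$ term, this meets the known lower bound for $\varepsilon=o(1)$ and universes of size $\omega(n/\varepsilon)$.

The filter rests on a succinct multiset representation that may refuse an insertion and later recovers by itself.

## 1 Introduction

Filters, introduced by Bloom [9], answer membership queries with one-sided error in much less space than the keys themselves occupy. The usual way to support deletions goes back to Carter et al. [10]: hash each key to a fingerprint from a range of size about $n/\varepsilon$, and store the fingerprints exactly. Pagh, Pagh and Rao [18] made this succinct. Their filter stores a multiset in $(1+o(1))\,n\log(1/\varepsilon)+O(n+w)$ bits, with constant lookup time and amortized expected constant update time. Logarithms are binary, and $\log^{(k)}$ is the $k$-fold iterated logarithm.

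Both time and space have been improved since. Arbitman, Naor and Segev [2] gave succinct dictionaries whose operations take constant time with high probability. Bercea and Even [7] did the same for multisets and for filters on multisets. For sets, Bender et al. [6] obtained a filter with $O(\log^{(k)}n)$ extra bits per key and update time $O(k)$ with high probability. When $\varepsilon=o(1)$ and $\log(1/\varepsilon)=O(\log n/\log^{(k)}n)$ for a constant $k$, they use only $n\log(e/\varepsilon)+o(n)$ bits.

Kuszmaul, Liang and Zhou [16] showed that $n\log(e/\varepsilon)-o(n)$ bits are necessary if $\varepsilon=o(1)$, the universe has size $\omega(n/\varepsilon)$, and $\omega(n)$ updates must be supported. For $1/\varepsilon\le\operatorname{polylog}n$, Blelloch et al. [8] store the fingerprints in space close to their entropy, with time and space bounds that hold with high probability.

These results leave three issues:

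1. **Slow updates.** With small probability the hash functions behave badly and something overflows. Repairing this, typically by rebuilding, takes more than constant time.
2. **Limited lifetime.** One can instead give up at the first overflow and answer "yes" from then on. The time bound then always holds, but the error bound covers only a limited number of updates. Extremely small failure probabilities [15] raise this limit without removing it.
3. **Repeated keys.** The sharp space bound of [6] is stated for sets. For multisets outside the range of [8], the space in [7] is that of [18], and the representation in [5] spends an iterated logarithm of extra bits per key.

No exact dictionary for the fingerprints can resolve issues 1 and 2 for all the error rates we consider. If it were correct and fast for every outcome of its random choices, fixing those choices would make it deterministic. Yingchareonthawornchai and Zuzic [21] ruled out constant time for deterministic dictionaries. Hu et al. [13] showed that $\Omega(\log\log n)$ amortized probes are needed for $n$ keys from a universe of size $n^2$, stored in $O(n)$ words of $\Theta(\log n)$ bits. We avoid this obstacle by letting the dictionary say, temporarily, that it does not know.

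We use a RAM with word length $w\ge\log n$ and the usual instructions, including multiplication and division. Write $[m]=\{0,\dots,m-1\}$. An update sequence is *valid* if it starts from the empty multiset, deletes only elements that are present, and never exceeds $n$ elements, counted with multiplicity. As in [18], validity is assumed and not checked. All random choices are made during an initialization that takes $O(n)$ time.

Fix a constant $c\ge1$. Constants hidden by $O(\cdot)$ depend only on $c$. Let $k,t\ge1$ be integers with $\log^{(k)}n\ge2$ and $t\le(\log n)^{1/16}$, and put

$$R=\frac nt\,\log\!\big(t\log^{(k)}n\big).$$

**THEOREM 1.1.** *Let $n\le m\le n^c$. A multiset of at most $n$ elements of $[m]$ can be maintained in a fixed memory of $\log\binom{m+n}{n}+O(R+w)$ bits so that:*

- *For every valid update sequence and every outcome of the random choices, each update takes time $O(k+kt\log(m/n)/\log n)$. A query for $x$ takes time $O(1)$ and returns either the exact multiplicity of $x$ or "unknown".*
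- *After any valid update sequence fixed in advance, of any length, the probability that some query would return "unknown" is at most $n^{-c}$.*

By the lower bounds above, the answer "unknown" cannot be eliminated from this theorem. Our main result follows from it.

**THEOREM 1.2.** *Let $n^{-c}\le\varepsilon\le1/2$. There is a filter for a multiset $M$ of at most $n$ keys from $\{0,1\}^w$ such that:*

- *For every valid update sequence and every outcome of the random choices, each update takes time $O(k+kt\log(1/\varepsilon)/\log n)$, each lookup takes time $O(1)$, and every $x\in M$ is accepted.*
- *After any valid update sequence fixed in advance, of any length, each fixed $x\notin M$ is accepted with probability at most $\varepsilon$.*
- *The filter occupies a fixed memory of $n\log(e/\varepsilon)+O(R+w)$ bits, including all hash functions and tables.*

For constant time, take $k$ constant and
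$$t=\min\{\lfloor(\log n)^{1/16}\rfloor,\ \lceil\log n/\log(1/\varepsilon)\rceil\}.$$
Then $R=O(n\log^{(k+1)}n)$, and $R=o(n)$ if $\log(1/\varepsilon)=O(\log n/\log^{(k)}n)$. With $k=2$ this gives $R=o(n\log(1/\varepsilon))$ throughout the range. So for $\varepsilon\ge n^{-c}$ the main theorem of [18] holds with worst-case time in place of amortized expected time. Taking $k$ maximal and $t=1$ gives $R=O(n)$ with worst-case update time $O(\log^*n)$.

For sets, this trade-off between time and space is the one that [6] attains with high probability. What is new is that it holds with certainty, for unlimited lifetime, and for multisets. The condition $\varepsilon\ge n^{-c}$ is absent from [18]; when $w=O(\log n)$, it admits every $\varepsilon\ge2^{-w}$. For sets and constant $\varepsilon$, the high-probability space bound of [8] is smaller than ours.

Section 2 derives Theorem 1.2 from Theorem 1.1. Section 3 develops a deterministic memory allocator. Section 4 uses it to store, deterministically, any multiset whose elements are well spread. Section 5 extends this to all multisets. We assume throughout that $n$ exceeds a constant depending on $c$, since otherwise an array of counters suffices.

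## 2 From filters to multisets

We use the reduction of [10]. Following a remark in [18], we use 4-wise independence to shrink the range of the fingerprints.

All independent hash functions in this paper are random polynomials of constant degree over $GF(2^\ell)$, where $\ell=2\cdot3^j=O(\log n)$. The field is defined by the trinomial $X^{\ell}+X^{\ell/2}+1$, which is irreducible over $GF(2)$ [17]. A table for multiplying pieces of $(\log n)/4$ bits gives field arithmetic in constant time.

Let $\delta=\varepsilon(1-3/n)$ and $m=\lceil n/\delta-n/2\rceil+1$, so that $n\le m\le n^{c+2}$. Choose $\ell$ with $2^\ell\ge\max\{m^2,2n^2/\varepsilon\}$. Let $h_1:\{0,1\}^w\to\{0,1\}^\ell$ be a multiply-shift function [12], or an injection if $\ell\ge w$. It takes $O(w)$ bits, and two distinct keys collide with probability at most $2^{1-\ell}$. Let $h_2$ evaluate a random polynomial of degree at most 3 and reduce the result modulo $m$. Its values are 4-wise independent, and each value has probability at most $1/m+2^{-\ell}\le1/(m-1)$.

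Put $h=h_2\circ h_1$, and store the multiset $h(M)$ by Theorem 1.1 with constant $c+2$. A lookup accepts $x$ unless the query for $h(x)$ returns 0. The time bounds and the absence of false negatives are immediate.

Let $x\notin M$. The probability that $h_1(x)\in h_1(M)$ is at most $\varepsilon/n$. Otherwise, extend $h_1(M)$ to exactly $n$ distinct points other than $h_1(x)$, and condition on $h(x)$. The events that $h_2$ maps these points to $h(x)$ are 3-wise independent, with a common probability $p$. Put $\theta=np$. Then
$$\theta\le(1/\delta-1/2)^{-1}\le 4\delta/3\le2/3 .$$
By the Bonferroni inequalities, the probability that one of the events occurs is at most
$$\theta-\frac{\theta^2}2+\frac{\theta^3}6+\frac{\theta^2}{2n}\ \le\ \frac{\theta}{1+\theta/2}+\frac\varepsilon n\ \le\ \delta+\frac\varepsilon n .$$
The first step uses $(1+\theta/2)(1-\theta/2+\theta^2/6)=1-\theta^2(1-\theta)/12\le1$.

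Once $h$ is fixed, the fingerprints undergo a fixed valid update sequence. So "unknown" has probability at most $n^{-c-2}\le\varepsilon/n$. The total false positive probability is at most $\delta+3\varepsilon/n=\varepsilon$.

Finally, the inequality of arithmetic and geometric means and $n!\ge(n/e)^n$ give
$$\binom{m+n}n\le\left(\frac{e\,(m+(n+1)/2)}n\right)^n\le\left(\frac e\delta+\frac{3e}n\right)^n=O\big((e/\varepsilon)^n\big).$$
Thus Theorem 1.1 implies Theorem 1.2.

## 3 Stacks without gaps

We will store many short arrays whose entries have up to $\Theta(\log n)$ bits. Even one unused entry per array would cost too much, so the arrays must be packed exactly. As in the kick trees of [6], a few entries with explicit addresses fill the gaps and are evicted on demand. The version here is deterministic, and the area it occupies grows and shrinks with its contents.

Consider $q$ stacks with sizes $\sigma_1,\dots,\sigma_q$ and total size $\sigma$. A *slot* is a pair $(i,h)$ with $0\le h<\sigma_i$. A *packing* is a bijection from the slots to the positions $[\sigma]$.

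**LEMMA 3.1.** *For every integer $s\ge1$, a packing can be maintained deterministically so that a push or pop changes the positions of at most three other slots. Given the stack sizes, the state is described by at most $\min\{2\sigma,\ qs+\sigma/s+1\}$ integers from $\{0,\dots,\sigma\}$.*

*Proof.* Write $\sigma=Fs+\rho$ with $0\le\rho<s$. *Frame* $f$ consists of positions $fs,\dots,fs+s-1$, and is *complete* if $f<F$.

The bottom $s$ slots of each stack are *loose*. The remaining slots are cut into *blocks* of $s$ consecutive slots, of which the top one may be partial. Stack $i$ has at most $\lfloor\sigma_i/s\rfloor$ blocks, so there are at most $F$ blocks in all.

Each block has its own complete frame, called its *home*. At most one block is *marked*. The slot with offset $o$ in a block with home $f$ has position $fs+o$, unless the block is marked and $o<\rho$, in which case it has position $Fs+o$. These positions are distinct and less than $\sigma$. The loose slots occupy the remaining positions.

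The state consists of the homes, the positions of the loose slots and, if $\sigma>0$, one integer specifying the mark. This gives the bound on the description. The operations are as follows.

- *Push.* Increase $\sigma$. If $\rho$ wraps from $s-1$ to $0$, the marked block, if any, takes the newly completed frame as its home and loses its mark. Then create the slot. If it opens a block, give that block an unused complete frame.
- *Pop.* Remove the slot, and remove its block if the block becomes empty. Decrease $\sigma$. If $\rho$ wraps from $0$ to $s-1$, erase the old mark, which had no effect. If the frame that has just become incomplete is the home of a block, mark that block and give it an unused complete frame as its new home.

An unused complete frame exists whenever one is needed, because there are at most $F$ blocks after the operation.

At most one surviving block slot changes position. For a push, it is the slot of the previously marked block whose offset is the old $\rho$. For a pop, it is the slot of the now marked block whose offset is the new $\rho$.

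A loose slot must move only if that block slot claims its position, if a pushed slot claims its position, or if a pop abolishes its position. This affects at most two loose slots. Give the vacant positions to these, and to the new slot if it is loose. The numbers agree because there are $\sigma$ slots and $\sigma$ positions. ∎

We next implement this on a RAM. Size classes and pools of equal chunks are standard tools [14, 20]. Lemma 3.1 lets us avoid paying for a pointer for each stored word. From now on, $W=\lceil\log n\rceil$.

**LEMMA 3.2.** *Consider $N\le n^{O(1)}$ bit strings, each of length $O(W^{3/2})$, whose total length never exceeds a given bound $\Lambda$. They can be kept in $\Lambda+O(NW^{1/4}\log W+W^7)$ bits so that the following take deterministic constant time: finding the length of a string, reading or writing up to $W$ consecutive bits, and appending or removing up to $W$ bits at the end.*

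*Proof.* Divide the strings into batches of $Q=W^6$. View each string as a stack of $O(\sqrt W)$ *pieces* of $W$ bits, followed by a *remnant* of fewer than $W$ bits. Each batch has $W$ resizable bit arrays, called *arenas*.

For $1\le i<W$, arena $i$ holds the remnants of length $i$ contiguously. Each is tagged with the index of its string in the batch, which takes $O(\log W)$ bits. To remove a remnant, move the last one into its place.

Arena 0 holds all pieces, packed by Lemma 3.1 with $s=\lceil W^{1/4}\rceil$. Each string has a fixed-size descriptor containing its length, the location of its remnant, the positions of its loose pieces, and the homes of its blocks. Each possible frame has a record naming the block whose home it is. The unused complete frames form a doubly linked list. Descriptors and records take $O(QW^{1/4}\log W)$ bits per batch.

To evict a loose piece, we must identify it from its position. We therefore replace its first $O(\log W)$ bits in the arena by its string index and height, and keep the replaced bits in the descriptor. A position that is claimed or abolished, if previously occupied, held either the popped piece, the one moving block piece, or a loose piece. A vacant position is either an old position of one of the first two or the newly added position. So every step of Lemma 3.1 takes constant time.

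Finally, store each arena in as few chunks of $W^5$ bits as possible, drawn from a global pool with a free list. An arena has $O(QW^{3/2})$ bits, so a fixed table of $O(W^{5/2})$ pointers locates its chunks. These tables and the partly used chunks cost $O(W^6)=O(Q)$ bits per batch. The term $W^7$ covers the last, possibly incomplete, batch. ∎

## 4 Admissible multisets

In this section we define a family of *admissible* sets that is closed under taking subsets. We then show how to store any multiset whose support is admissible. No randomness is used.

**4.1 Heads, tails and penalties.** Let $A$ be the power of two in $[n^{1/8},2n^{1/8})$. Let $b$ be the largest integer with $2^b\le\max\{1,m/(nW^3)\}$. Put
$$G=\lceil m/(A2^b)\rceil,\qquad m'=GA,\qquad U=[m'2^b]\supseteq[m].$$
The *tail* of $x\in U$ is its lowest $b$ bits, and its *head* is $\lfloor x/2^b\rfloor\in[m']$. We have $b\le\log(m/n)$ and $n\le m'\le3nW^3$. If $b>0$, then $m'\ge nW^3$.

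For $1\le i\le n$,
$$(m'+i)2^b\le m+(A+i)2^b\le(m+i)(1+2/W^3).$$
The last step uses $A/m\le2/W^3$ if $b=0$, and $2^b\le m/(nW^3)$ if $b>0$. Multiplying over $i$ gives
$$\log\binom{m'+n}n+nb\le\log\binom{m+n}n+O(n/W^3).\tag{1}$$

The *weight* of an interval of heads is its length times $n/m'$. The *partition at scale* $a\ge1$ cuts $[m']$ into consecutive intervals whose common length is the power of two that gives a weight in $[a,2a)$. Write $\lambda_i=\log^{(i)}n$. We use $k+1$ partitions:

- level 1 has scale $\sqrt W$, and its intervals are called *pages*;
- level $i$, for $2\le i\le k$, has scale $(t\lambda_i)^6$;
- level $k+1$ has scale $t$, and its intervals are called *cells*.

Let $S_i$ be the weight of an interval at level $i$. Since $t\le W^{1/16}$, the scales decrease, so the partitions are nested. The length $u=O(W^{7/2})$ of a page divides $A$. We have $\lambda_k\ge2$ and $\lambda_i\ge2\lambda_{i+1}$ for $i<k$. Hence $\sum_{i\le k}1/\lambda_i\le1$, and all levels together contain at most $2n/t$ intervals.

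Let $X\subseteq U$, and let $j_I$ be the number of elements of $X$ with head in the interval $I$. Call $I$ *crowded* if $j_I$ exceeds eight times its weight. A page is *irregular* if it is crowded or if two of its elements share a head. Otherwise it is *regular*, and has at most $P=\lfloor8S_1\rfloor$ elements.

The *penalty* of an irregular page is $W^2$. The penalty of a regular page is $\sum j_I^2$, summed over the crowded intervals of all levels inside it. This sum is at most $kP^2\le W^2$. Let $\Phi(X)$ be the total penalty.

We call $X$ *admissible* if $\Phi(X)\le9n/t$ and every page has at most
$$K=\lceil6(c+3)W/\log W\rceil$$
elements. Removing an element never increases a penalty, so subsets of admissible sets are admissible.

**4.2 Small dictionaries.** Exceptional elements go into small dictionaries. These use the packed tries of Ajtai, Fredman and Komlós [1]; see also [19]. We include the short proof.

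**LEMMA 4.1.** *Up to $K$ elements of $U$, each with an $O(W)$-bit counter, can be stored in $O(W^2)$ bits with deterministic constant-time insertion, deletion, lookup and successor search. This uses shared tables of $O(\sqrt n)$ bits.*

*Proof.* Use $O(1)$ containers, each holding up to $\gamma W/\log W$ elements, and search all of them. A container keeps its elements in an unsorted array. It also keeps their compacted binary trie, with bit positions at the branching nodes and array indices at the leaves. For a small enough constant $\gamma$, the trie takes at most $W/8$ bits.

To search for $x$, descend the trie according to the bits of $x$. This takes $O(1)$ table lookups, each reading $W/8$ bits of $x$. The leaf reached has the longest common prefix with $x$ among the stored elements. Further lookups find the first bit, if any, at which it differs from $x$. The trie, the leaf, this position and the bit of $x$ there determine both the successor and the updated trie. So these can be tabulated too. ∎

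**4.3 The representation of a page.** A *leader* is the smallest stored element with a given head. The $P$ smallest leaders of a page, or all of them if there are fewer, are its *main* elements. A page is regular exactly when all its elements are main.

For a main element of multiplicity $\mu$, we record $\min\{\mu,W^3\}$ copies in the *header* of the page. Its other copies, and all copies of non-main elements, are counted in the page's *spill dictionary*, an instance of Lemma 4.1. That dictionary also records how many distinct non-main elements it holds. It is taken from a pool when it becomes nonempty and returned when it becomes empty.

The first part of the header encodes the multiset of heads of the recorded copies. It gives their number $J$ in $O(\log W)$ bits. It then gives the index of this multiset among all multisets of $J$ heads of the page that have at most $P$ distinct values and multiplicities at most $W^3$. The index takes at most $1+\log\binom{u+J-1}J$ bits, and also $O(P\log W)$ bits.

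The tails of the main elements are grouped into *segments*. Let $T=\lfloor8S_{k+1}\rfloor\le16t$. In a cell with $j\ge1$ main elements, the first $\min\{j,T\}$ tails, in order of their heads, form one segment. Each further tail forms a segment by itself. The *class* of a segment is its number of tails. The first part of the header determines the division into segments.

For each class and each interval $I$ of level $i\le k$, we number the segments of that class in $I$ consecutively from 0:

- At level $k$, the numbering is stored explicitly. A new segment receives the next number. When a segment is removed, the last segment takes over its number.
- At a level $i<k$, we regard the numberings of the $q=S_i/S_{i+1}$ subintervals as stacks, and combine them by Lemma 3.1 with $s=\lceil\sqrt{S_{i+1}}\rceil$.

Adding or removing a segment causes one push or pop at each level $i<k$. The number of another segment at level $i$ changes only if its number at level $i+1$ changes or its slot moves. By induction, at most $3k$ other segments change their number at level 1.

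For each class, the page has one string that holds the segments of that class in the order of their level-1 numbers.

The second part of the header lists the states of all the numberings in a fixed order. An interval with $j$ main elements contributes at most $2j$ integers over all classes, each written in $\lceil\log(j+1)\rceil$ bits. The first part of the header determines how to parse this list. The whole header has $O(kP\log W)=o(W)$ bits.

Each page thus owns $T+2$ strings: the header, the $T$ strings of segments, and a pointer to the spill dictionary. The last string is empty if there is no such dictionary. We store all these strings by Lemma 3.2.

**4.4 Operations.** Any function of a header and $O(\log W)$ further bits that we need can be tabulated in $n^{o(1)}$ space and time.

To query $x$, look up whether a main element has the head of $x$. If so, the table gives its recorded multiplicity and the location of its tail, which we compare with the tail of $x$. Add the count of $x$ in the spill dictionary. This takes constant time.

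An update that leaves the support unchanged only adjusts a recorded multiplicity or a spill count. There are two other cases.

*A new element $x$ is inserted.* If a main element has the same head, then $x$ replaces it if $x$ is smaller, and is non-main otherwise. If no main element has this head and there are fewer than $P$ main elements, then $x$ becomes main. In the remaining case, $x$ replaces the largest main element if $x$ is smaller than it, and is non-main otherwise. A replaced element moves to the spill dictionary with all its copies.

*The last copy of $x$ is deleted.* If $x$ is not main, remove it from the spill dictionary. If $x$ is main, replace it by the smallest spilled element with the same head. If there is none, use the smallest spilled element, if any, whose head exceeds those of all previous main elements. Successor searches find these candidates.

In both cases at most one main element leaves and at most one enters, and we process them in that order. Each such change rewrites the first segment of one cell and adds or removes at most one further segment. So $O(1)$ segments are removed or added, and $O(k)$ others change position. A table supplies the new header and the list of moves. We read the affected segments into scratch space, resize the strings, and write the segments back. A segment has $O(tb)$ bits, so the time is $O(k+ktb/W)$.

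We also maintain $\Phi$. The penalty of a page is $W^2$ if the page has a non-main element, and is otherwise a function of the header. Likewise, the header, the number of non-main elements and the head of a new element $x$ determine the penalty and size that the page would have after inserting $x$. So we can test in constant time whether an insertion would make the support inadmissible. If it would, we *refuse* it and change nothing.

**4.5 Space.** We bound the space for any admissible support, regardless of the history that led to it.

The tails take at most $nb$ bits. Choosing in every page a multiset of heads of that page's size $J$ determines a multiset of at most $n$ elements of $[m']$, and different choices give different multisets. Hence
$$\prod_{\text{pages}}\binom{u+J-1}J\le\binom{m'+n}n .$$
There are at most $n/\sqrt W$ pages. By (1), the tails and the first parts of the headers take $\log\binom{m+n}n+O(n/t)$ bits.

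The second parts of the headers consist of four contributions.

1. An irregular page uses $o(W)$ bits, which is less than its penalty. The total is at most $\Phi$.
2. A crowded interval in a regular page uses at most $2j_I\lceil\log(j_I+1)\rceil\le2j_I^2$ bits. The total is at most $2\Phi$.
3. An uncrowded interval of level $i<k$ in a regular page uses at most $T(qs+1)+8S_i/s=O(tS_i/\sqrt{S_{i+1}})$ integers. Each has $O(\log S_i)=O(\log t+\lambda_{i+1})=O(t\lambda_{i+1})$ bits. There are $n/S_i$ intervals at this level, so it contributes
$$O\!\left(\frac{nt^2\lambda_{i+1}}{(t\lambda_{i+1})^3}\right)=O\!\left(\frac n{t\lambda_{i+1}^2}\right)$$
bits. The sum over $i<k$ is $O(n/t)$.
4. An uncrowded interval of level $k$ in a regular page uses $O(\log(t\lambda_k))$ bits per segment. An uncrowded cell has at most one segment, so the regular pages have at most $n/t+\Phi$ segments. The total is $O(R)$.

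A page has a spill dictionary only if it is irregular or contains an element of multiplicity above $W^3$. There are at most $9n/(tW^2)+n/W^3$ such pages. So the pool and the pointers into it take $O(n/t)$ bits.

Lemma 3.2 is applied to $N=O(tn/\sqrt W)$ strings of length $O(W^{3/2})$. Its overhead is $O(nt\log W/W^{1/4})=O(n/t)$. An update changes the contents of only one page, so $O(W^2)$ further bits cover intermediate states and scratch space. We have proved the following.

**LEMMA 4.2.** *A multiset of at most $n$ elements of $U$ with admissible support can be maintained deterministically in a fixed memory of $\log\binom{m+n}n+O(R+w)$ bits. Multiplicity queries take time $O(1)$, and updates take time $O(k+kt\log(m/n)/\log n)$, in the worst case. An insertion is refused exactly when it would make the support inadmissible. In particular, deletions and insertions of further copies of stored elements always succeed.*

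## 5 From admissible to arbitrary multisets

We first show that a random permutation makes any fixed set admissible with high probability. The first step of the permutation is the splitting step of [2].

**LEMMA 5.1.** *There is a random permutation $\pi$ of $U$ that can be chosen in $O(n)$ time, stored in $O(n^{4/5})$ bits and evaluated in worst-case constant time, with the following property. For each $X\subseteq U$ with $|X|\le n$, the set $\pi(X)$ is admissible with probability at least $1-n^{-c-1}$.*

*Proof.* Write an element as $(g,v)$, where $g\in[G]$ is its *group* and $v$ consists of its lowest $r=\log A+b$ bits. A group is a union of pages and has weight $\nu=n/G$. Here $n^{1/9}\le\nu\le2n^{1/8}$.

If $r\le\frac34\log n$, put $z=v$. Otherwise write $v=(z,y)$, where $z$ is the top $\lceil\frac13\log n\rceil$ bits; then $y$ also has at least $\frac13\log n$ bits. In both cases, $g$ and $z$ determine the head.

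Let $d=24\lceil c+3\rceil$. Choose $d$-wise independent functions $f_1,f_2,f_3$ independently, as in Section 2. The function $f_1$ takes each value in $[G]$ with probability at most $1.1/G$, and $f_2,f_3$ return uniform bit strings. Let $\tau$ be a uniformly random permutation of the possible values of $z$, stored as a table of at most $n^{3/4}$ entries. The map $\pi$ performs the invertible steps
$$g\leftarrow(g+f_1(v))\bmod G,\qquad y\leftarrow y\oplus f_2(z),\qquad z\leftarrow z\oplus f_3(y),\qquad z\leftarrow\tau(z).$$
The middle two steps are omitted if $z=v$. We analyze a fixed target group, conditioning at each step on the earlier steps.

*The group is small.* For each $v$, at most one element $(g,v)\in X$ is sent to the group. So the number of elements received is a sum of $d$-wise independent indicators with mean $\mu\le1.1\nu$. For even $d\ge4$, such a sum deviates from $\mu$ by at least $a$ with probability at most $8((d\mu+d^2)/a^2)^{d/2}$ [3]. Thus the group receives at most $2\nu\le4n^{1/8}$ elements, except with probability $O(n^{-d/18})$.

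*Almost all values of $z$ are distinct.* If $z=v$, all of them are. Otherwise, elements that share $y$ after the second step have distinct $z$. So the probability that some $d$ elements share $y$ is $O(n^{d/8}n^{-(d-1)/3})=O(n^{-d/24})$.

Say that two elements *collide* if they share $z$ after the third step. They then have different $y$. The probability that there are $d/2$ colliding pairs with $d$ different values of $y$ is $O(n^{d/8}n^{-d/6})=O(n^{-d/24})$.

Suppose neither event occurs. Take a maximal family of colliding pairs in which all values of $y$ are different. It uses fewer than $d$ values of $y$, and every colliding pair has an element with one of these values. Set aside the fewer than $d^2$ elements with these values. The remaining elements have distinct $z$, so $\tau$ maps them by a uniformly random injection.

*The expected penalty is small.* Let $j$ count the remaining elements that land in a given interval of weight $S$ in the group. Any $i$ given elements all land there with probability at most $(S/\nu)^i$. Therefore
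$$\mathbf E\binom ji\le\frac{(2S)^i}{i!}\qquad\text{and}\qquad\mathbf E\,2^j\le e^{2S}.\tag{2}$$
If $j>8S$, then $j^2\le5\cdot2^{j/2}\le5\cdot2^{j-4S}$. So the interval contributes at most $5(e^2/16)^S\le3$ to the expected penalty. The group has at most $2\nu/t$ intervals, and hence its regular pages contribute at most $6\nu/t$.

By (2), a page is crowded with probability at most $2^{-5\sqrt W}$. If $b=0$, no two elements share a head. If $b>0$, the probability that two elements share a head in a given page is at most
$$2\nu^2u/A^2=2S_1n/m'\le4W^{-5/2}.$$
So irregularity adds at most 1 to the expected penalty of each page. There are at most $\nu/t$ pages in the group, and the expected penalty of the group is at most $7\nu/t$.

*The penalty is concentrated.* The penalty depends only on the set of images under $\tau$. Expose these images one at a time. Two choices for the next image can be coupled by a transposition, which replaces at most one member of the final set. This changes the penalty by at most $2W^2$. By Azuma's inequality, the penalty exceeds $8\nu/t$ with probability at most
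$$\exp\!\big(-\nu/(16t^2W^4)\big)=\exp(-n^{\Omega(1)}).$$
Restoring the elements that were set aside adds at most $d^2W^2\le\nu/t$.

*Pages are small.* Apply (2) with $i=\lceil K/2\rceil$. A page receives at least $i$ of the remaining elements with probability at most
$$(2eS_1/i)^i\le W^{-i/3}\le n^{-c-3}.$$
Otherwise it has at most $K/2+d^2\le K$ elements in all.

Take a union bound over the at most $n$ groups and at most $n$ pages. Except with probability $O(n^{-c-2})$, every page has at most $K$ elements and $\Phi(\pi(X))\le9G\nu/t=9n/t$.

Finally, a shuffle using random numbers of $O(\log n)$ bits generates $\tau$ in worst-case time $O(n)$, within statistical distance $n^{-c-2}$ of uniform. The total failure probability is at most $n^{-c-1}$. ∎

A long enough update sequence may still reach inadmissible sets, so refusals must be handled. We do not try to remember the refused elements. We only count them, much as practical hash tables count the overflows of a bucket. The analysis examines the moments at which the current elements arrived, as is done for overflow areas in [4, 11].

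*Proof of Theorem 1.1.* Apply $\pi$ to every argument, and let $M$ denote the true multiset after this renaming. Keep a multiset $M'$ by Lemma 4.2, together with a counter $D$ that is initially 0.

- To insert $x$, try to insert it into $M'$. If this is refused, increment $D$.
- To delete $x$, remove a copy from $M'$ if there is one. Otherwise decrement $D$.
- To query $x$, return its multiplicity in $M'$ if $D=0$. Otherwise return "unknown".

For every valid sequence and every $\pi$, induction shows that $M'\subseteq M$ and $D=|M|-|M'|$. So $0\le D\le n$, and $D=0$ implies $M'=M$. Every numerical answer is therefore correct. The time and space bounds follow from Lemmas 4.2 and 5.1, and hold for every $\pi$.

Now fix a valid sequence. For each distinct element $x$ present at its end, define the *arrival* of $x$ to be the last insertion that raised its true multiplicity from 0 to 1. There are at most $n$ arrivals, and their positions in the sequence do not depend on $\pi$.

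Suppose the arrival of $x$ is accepted. Just before it, $x$ is absent from $M$ and hence from $M'$. Just after it, $x$ has multiplicity 1 in both. Its multiplicity in $M$ stays positive from then on. Lemma 4.2 never refuses a deletion or a further copy of a stored element, so the two multiplicities remain equal to the end. Consequently, if all arrivals are accepted, then $D=0$ at the end.

Suppose instead that the arrival of $x$ is refused. Then the support of $M'$ together with $x$ is inadmissible. The support of $M$ just after this arrival contains that set, so it is inadmissible too. This support is the image under $\pi$ of a set of at most $n$ elements that is determined by the sequence alone. By Lemma 5.1, the event has probability at most $n^{-c-1}$.

A union bound over the arrivals gives $\Pr[D>0]\le n^{-c}$, whatever the length of the sequence. ∎

## 6 Conclusion

For $n^{-c}\le\varepsilon\le1/2$, a succinct filter for multisets can perform every operation in constant time, without rebuilding and without a limit on its lifetime. Randomness affects only the false positives. The time bound, the space bound and the absence of false negatives hold even against an adversary who chooses valid updates while reading the memory.

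Two questions remain. The first is whether the same guarantees are possible on a standard RAM for long keys and error rates as small as $2^{-\Theta(w)}$. Our hash functions fail with polynomially small probability, which is too large in that range. The second is whether, for sets and constant $\varepsilon$, the entropy bound of [8] can be reached in fixed memory with worst-case constant time and unlimited lifetime.
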